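# Remarks on Stability in Mixed Semidefinite–Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haeberly determined when the Jacobian of the XZ+ZX Newton system for mixed semidefinite–quadratic programming (SDQP) is nonsingular at a solution. We ask where its eigenvalues lie. With $X+Z$ as the variable, we show that at every solution they lie in the disc with diameter $[0,\kappa]$, where $\kappa=\lambda_{\max}(X+Z)$. For steps $0<\tau<2/\kappa$, Newton's method with the Jacobian deleted converges linearly near a solution if and only if that solution is strictly complementary. The corresponding flow converges from every interior value of $X+Z$ for every solvable linear program, but it can have a periodic orbit for a nondegenerate, strictly complementary program with two quadratic cones. Dividing the residual by $X+Z$ gives a rational monotone operator, whose flow converges from every interior point for every SDQP that has a primal–dual solution.

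## 1. Mixed Semidefinite–Quadratic Programs and the Newton Map

We first fix notation, which condenses that of [9].

- $\mathcal E$ is a finite product of spaces of real symmetric matrices (semidefinite blocks) and spaces $\mathbb R^{p+1}$ of vectors $x=(x_0,\bar x)$ (quadratic blocks). Its inner product $\bullet$ is the sum of the trace inner products and dot products of the blocks.
- $\mathcal K\subset\mathcal E$ is the product of the corresponding semidefinite cones and quadratic cones $\mathcal Q^p_+=\{x_0\ge\|\bar x\|\}$. Its interior is $\mathcal K_{++}$.
- $X\circ Z$ is $\frac12(XZ+ZX)$ on a semidefinite block and $(x\bullet z,\ x_0\bar z+z_0\bar x)$ on a quadratic block. The identity is $e$. We write $M_XZ=X\circ Z$, and $\lambda_{\max}(X)$ for the largest eigenvalue of $M_X$.

An SDQP and its dual are

$$
\begin{aligned}
&\min\ C\bullet X &&\text{s.t. } A_k\bullet X=b_k\ (1\le k\le m),\quad X\in\mathcal K,\\
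&\max\ b\bullet y &&\text{s.t. } \textstyle\sum_k y_kA_k+Z=C,\quad Z\in\mathcal K .
\end{aligned}\tag{1.1}
$$

We assume that the $A_k$ are linearly independent, and denote their span by $\mathcal L$. A *solution* is a feasible pair $(X,Z)$ with $X\bullet Z=0$. We assume neither uniqueness nor a Slater condition.

The pairs satisfying the equality constraints form an affine space $(X^0+\mathcal L^\perp)\times(Z^0+\mathcal L)$. Any two of them satisfy

$$(X-X')\bullet(Z-Z')=0.\tag{1.2}$$

As in Minty's parametrization of monotone sets [16], the sum $Y=X+Z$ is a coordinate on this space. If $P$ is the orthogonal projection onto $\mathcal L^\perp$, then

$$X=X^0+P(Y-X^0-Z^0),\qquad Z=Y-X .$$

We identify $Y$ with $(X,Z)$, and call $Y$ a solution when $(X,Z)$ is one. The Newton system of [2, 9] becomes $\Phi(Y)=0$, where

$$\Phi(Y)=X\circ Z,\qquad J=\Phi'(Y)=M_ZP+M_X(I-P).\tag{1.3}$$

Haeberly [9] proved that $J$ is nonsingular at a solution if and only if the solution is strictly complementary and primal and dual nondegenerate. Since $J$ maps $\mathcal E$ to itself, this tells us when $0$ is an eigenvalue. Where are the other eigenvalues? The answer governs the iteration obtained by deleting the Jacobian from Newton's method, and its continuous version:

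$$Y_{k+1}=Y_k-\tau\,X_k\circ Z_k,\tag{1.4}$$

$$\dot Y=-X\circ Z.\tag{1.5}$$

A step of (1.4) costs one application of $P$ and one product per block. Theorem 3.1 locates the spectrum and decides when (1.4) converges linearly near a solution. Theorems 3.2–3.4 concern global behavior.

**Remark 1.1.** The closest results we know concern splitting methods for semidefinite programs. Under strict complementarity, local linear convergence was proved for ADMM by Kang, Jiang and Yang [14], and for the primal–dual hybrid gradient method by Jiang [11]. Both methods project onto $\mathcal K$ at every step. The factorization-free approximation of this projection in [13] uses 22 or 31 matrix products. Theorem 3.1 obtains local linear convergence under the same hypothesis with a single product, and shows that the hypothesis is necessary for (1.4). We do not compare the constants in the rates. Ding and Yang [4] prove global linear convergence of a different, log-det method when a strictly complementary solution exists. For nonsingularity of the Jacobian over general symmetric cones, see [6].

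We use the following standard facts about Euclidean Jordan algebras [5, Chapters II–IV].

- **(F1)** Each $M_X$ is self-adjoint. The cone $\mathcal K$ is self-dual and is the set of squares.
- **(F2)** For $Y\in\mathcal K_{++}$, the operator $M_Y$ is positive definite. Its inverse $\int_0^\infty\exp(-tM_Y)\,dt$ maps $\mathcal K$ into $\mathcal K$ and $\mathcal K_{++}$ into $\mathcal K_{++}$, because each $\exp(-tM_Y)$ is an automorphism of $\mathcal K$. Moreover $Y^{-1}=M_Y^{-1}e$ is the gradient of $\sum_i\ell_i$, where $\ell_i$ is $\log\det$ on a semidefinite block and $\frac12\log(y_0^2-\|\bar y\|^2)$ on a quadratic block.
- **(F3)** For $X,Z\in\mathcal K$ we have $X\bullet Z=0$ if and only if $X\circ Z=0$. In that case $M_X$ and $M_Z$ commute and are positive semidefinite, and if also $X+Z\in\mathcal K_{++}$, then $(\ker M_X)\circ(\ker M_Z)=0$. The face $\mathcal K\cap X^\perp$ spans $\ker M_X$.

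For $Y\in\mathcal K_{++}$ define

$$\Psi(Y)=M_Y^{-1}(X\circ Z),\qquad \widehat X=X-\Psi(Y),\qquad \widehat Z=Z-\Psi(Y).$$

Here $X$ and $Z$ need not lie in $\mathcal K$. For instance, $Y=e$ is always allowed.

**Lemma 1.2.** *Let $Y\in\mathcal K_{++}$. Then $\widehat X,\widehat Z\in\mathcal K$, and*

$$Y\bullet\Psi(Y)=X\bullet Z,\qquad \widehat X\bullet\widehat Z=\|\Psi(Y)\|^2.\tag{1.6}$$

*In particular, $\Phi(Y)=0$ if and only if $Y$ is a solution. For every solution $Y^*=X^*+Z^*$,*

$$(Y-Y^*)\bullet\Psi(Y)=X^*\bullet\widehat Z+Z^*\bullet\widehat X\ \ge0.\tag{1.7}$$

*Proof.* Since $M_YX=X^2+X\circ Z$, we have $\widehat X=M_Y^{-1}X^2\in\mathcal K$. The same argument applies to $\widehat Z$. The first identity in (1.6) follows from $M_Y^{-1}Y=e$, and the second follows from the first by expansion. If $\Phi(Y)=0$, then $X=\widehat X$ and $Z=\widehat Z$ lie in $\mathcal K$ and are orthogonal. The converse is (F3). Finally, (1.2) gives $X\bullet Z=X^*\bullet Z+Z^*\bullet X$. Subtracting $Y^*\bullet\Psi(Y)$ yields (1.7). □

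## 2. Strict Complementarity and the Jacobian

We restate the conditions of [1, 9] in this notation, and then prove the lemmas needed for the local result.

**Definition 2.1.** A solution $(X,Z)$ is *strictly complementary* if $X+Z\in\mathcal K_{++}$. It is *primal nondegenerate* if $\ker M_X\cap\mathcal L=0$, and *dual nondegenerate* if $\ker M_Z\cap\mathcal L^\perp=0$.

The kernels are the spaces $\mathcal T_X^\perp$ and $\mathcal T_Z^\perp$ of [9].

**Definition 2.2.** The iteration (1.4) *converges linearly near* a solution $Y^*$ if there are constants $c$ and $\rho<1$ with the following property. For every $Y_0$ in some neighborhood of $Y^*$ in $\mathcal E$, there is a solution $Y_\infty$ such that $\|Y_k-Y_\infty\|\le c\rho^k\|Y_0-Y^*\|$ for all $k$.

For $Y\in\mathcal K_{++}$ put $\langle H,H'\rangle_Y=H\bullet M_Y^{-1}H'$, with norm $\|\cdot\|_Y$.

**Lemma 2.3.** *Let $X,Z\in\mathcal K$ be such that $M_X,M_Z$ commute and $Y=X+Z\in\mathcal K_{++}$. Put $J=M_ZP+M_X(I-P)$ and $\kappa=\lambda_{\max}(Y)$. Then*

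$$\langle H,JH\rangle_Y\ \ge\ \kappa^{-1}\|JH\|_Y^2\qquad(H\in\mathcal E).\tag{2.1}$$

*Moreover, $JH=0$ if and only if $M_ZPH=M_X(I-P)H=0$.*

*Proof.* Choose an orthonormal basis of common eigenvectors of $M_X$ and $M_Z$, with eigenvalues $x_\alpha,z_\alpha\ge0$. Put $\theta_\alpha=z_\alpha/(x_\alpha+z_\alpha)$. Let $u_\alpha$ and $v_\alpha$ be the coordinates of $PH$ and $(I-P)H$, so that $\sum u_\alpha v_\alpha=0$. The vector $g=M_Y^{-1}JH$ has coordinates $\theta_\alpha u_\alpha+(1-\theta_\alpha)v_\alpha$. Hence

$$H\bullet g-\|g\|^2=\sum_\alpha\big[\theta_\alpha(1-\theta_\alpha)(u_\alpha-v_\alpha)^2+u_\alpha v_\alpha\big]=\sum_\alpha\theta_\alpha(1-\theta_\alpha)(u_\alpha-v_\alpha)^2\ge0 .$$

Since $H\bullet g=\langle H,JH\rangle_Y$ and $\kappa\|g\|^2\ge g\bullet M_Yg=\|JH\|_Y^2$, we obtain (2.1).

If $g=0$, then for each $\alpha$ either $\theta_\alpha\in\{0,1\}$ or $u_\alpha=v_\alpha$. In each case $g=0$ forces $\theta_\alpha u_\alpha=(1-\theta_\alpha)v_\alpha=0$. The converse is clear. □

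At a solution, define the mutually orthogonal spaces

$$\mathcal E_X=\operatorname{range}M_X\cap\ker M_Z,\qquad \mathcal E_Z=\operatorname{range}M_Z\cap\ker M_X,\qquad \mathcal E_0=\ker M_X\cap\ker M_Z,$$

and put $\mathcal N=(\mathcal E_X\cap\mathcal L^\perp)\oplus(\mathcal E_Z\cap\mathcal L)$. Strict complementarity means that $\mathcal E_0=0$. When it holds, the two nondegeneracy conditions together mean that $\mathcal N=0$.

**Lemma 2.4.** *At any solution, $\dim\ker J\ge\dim\mathcal N+\dim\mathcal E_0$. At a strictly complementary solution, $\ker J=\mathcal N$.*

*Proof.* The adjoint $J^T=PM_Z+(I-P)M_X$ vanishes on each of the spaces

$$\mathcal E_0,\qquad\{H\in\mathcal E_X: M_XH\in\mathcal L^\perp\},\qquad\{H\in\mathcal E_Z:M_ZH\in\mathcal L\}.$$

As $M_X$ is bijective on $\mathcal E_X$ and $M_Z$ is bijective on $\mathcal E_Z$, their dimensions add up to $\dim\mathcal E_0+\dim\mathcal N$. The second assertion is the last part of Lemma 2.3. □

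Lemma 2.4 recovers the theorem of [9].

**Lemma 2.5.** *Let $Y^*$ be a strictly complementary solution, and let $0<\bar\tau<2/\lambda_{\max}(Y^*)$. There are a neighborhood $\mathcal U$ of $Y^*$ and $a>0$ such that, for all $Y_0\in\mathcal U$ and $0<\tau\le\bar\tau$, the iterates (1.4) converge to a strictly complementary solution $Y_\infty\in Y^*+\mathcal N$, and*

$$\|Y_k-Y_\infty\|_{Y^*}\le2(1-a\tau)^k\|Y_0-Y^*\|_{Y^*}.$$

*The trajectories of (1.5) starting in $\mathcal U$ converge exponentially to strictly complementary solutions.*

*Proof.* In this proof, norms and orthogonality refer to $\langle\cdot,\cdot\rangle_{Y^*}$. Write $Y-Y^*=H=n+h$ with $n\in\mathcal N$ and $h\perp\mathcal N$. We have

$$\Phi(Y)=JH+PH\circ(I-P)H,$$

and $Pn\circ(I-P)n=0$ by (F3). Hence there is $c>0$ such that

$$\Phi(Y)=Jh+R,\qquad\|R\|\le c\,(\|n\|+\|h\|)\,\|h\|.$$

Applying (2.1) to $n+th$ for all real $t$ shows that $Jh\perp\mathcal N$. By Lemma 2.4 there is $\sigma>0$ with $\|Jh\|\ge\sigma\|h\|$ for all $h\perp\mathcal N$. Let $\kappa=\lambda_{\max}(Y^*)$, and choose $a>0$ with $4a\le(2/\kappa-\bar\tau)\sigma^2$ and $4a\bar\tau<1$. By (2.1),

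$$\|h-\tau Jh\|^2\le\|h\|^2-\tau(2/\kappa-\tau)\|Jh\|^2\le(1-2a\tau)^2\|h\|^2 .$$

Let $\mathcal U=\{\|n\|+\|h\|<\delta\}$, where $\delta\le a/c$ is so small that the closure of $\mathcal U$ lies in $\mathcal K_{++}$. On $\mathcal U$ we have $\|R\|\le a\|h\|$. Thus $Y_k\in\mathcal U$ implies

$$\|h_{k+1}\|\le(1-a\tau)\|h_k\|,\qquad \|n_{k+1}-n_k\|\le a\tau\|h_k\|\le\|h_k\|-\|h_{k+1}\|.$$

It follows that the iterates stay in $\mathcal U$, and that $n_k$ has a limit $n_\infty$ with $\|n_k-n_\infty\|\le\|h_k\|$. The point $Y^*+n_\infty$ is a zero of $\Phi$ in $\mathcal K_{++}$, hence a solution by Lemma 1.2.

Finally, (1.4) is Euler's method for (1.5), so the estimates pass to (1.5) as $\tau\to0$. □

## 3. Main Results

We begin with the spectrum and its local consequences.

**Theorem 3.1.** *Let $Y^*$ be a solution of (1.1), and put $J=\Phi'(Y^*)$ and $\kappa=\lambda_{\max}(Y^*)$.*

1. *Every eigenvalue $\lambda$ of $J$ satisfies $|\lambda-\kappa/2|\le\kappa/2$. Thus all eigenvalues have positive real part if and only if $Y^*$ is strictly complementary and primal and dual nondegenerate.*
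2. *Let $\tau>0$ and $\tau\kappa<2$. Then (1.4) converges linearly near $Y^*$ if and only if $Y^*$ is strictly complementary. In that case, the limit is $Y^*$ for all nearby starting points if and only if $Y^*$ is primal and dual nondegenerate.*

*Proof.* (1) For $\eta>0$, apply Lemma 2.3 to $(X^*,Z^*+\eta e)$. The operator there is $J+\eta P$. Adding (2.1) for the real and imaginary parts of an eigenvector shows that its eigenvalues satisfy $|\lambda|^2\le(\kappa+\eta)\operatorname{Re}\lambda$. Letting $\eta\to0$ gives the disc. The disc meets the imaginary axis only at $0$, so the second statement follows from Lemma 2.4.

(2) Sufficiency is Lemma 2.5. The last statement also follows from that lemma, since every point of $Y^*+\mathcal N$ is then a fixed point.

Conversely, suppose that (1.4) converges linearly near $Y^*$. Let $H\in\ker J$, and put $U=PH$ and $V=(I-P)H$. Start at $Y_0=Y^*+tH$. For fixed $k$ we have $Y_k=Y_0+O(t^2)$, so the distance from $Y_0$ to the solution set is at most $c\rho^k|t|\,\|H\|+O(t^2)$. Since $k$ is arbitrary, this distance is $o(t)$. Hence, for small $t$ of both signs, there are solutions

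$$X_t=X^*+tU+o(t),\qquad Z_t=Z^*+tV+o(t).$$

By (1.2), $X_t\bullet Z^*+X^*\bullet Z_t=0$. Both terms are nonnegative, so both vanish, and (F3) gives $U\in\ker M_{Z^*}$.

If $B\in\mathcal K$ and $B\bullet X^*=0$, then $B\bullet X_t\ge0$ for both signs of $t$, so $B\bullet U=0$. These $B$ span $\ker M_{X^*}$. Therefore $U\in\mathcal E_X$, and in the same way $V\in\mathcal E_Z$. We have shown that $\ker J\subset\mathcal N$, and Lemma 2.4 gives $\mathcal E_0=0$. □

The disc is optimal. Take $\mathcal K=\mathbb R^2_+$, $X^*=(\kappa,0)$, $Z^*=(0,\kappa)$, and let $\mathcal L$ be spanned by $(\cos\alpha,\sin\alpha)$. The eigenvalues of $J$ are $\kappa\cos\alpha\,(\cos\alpha\pm i\sin\alpha)$, which trace out the boundary circle. The case $\alpha=0$ shows that the bound on $\tau$ is optimal too.

At a strictly complementary solution, $\Psi'=M_Y^{-1}J$, and (2.1) shows that this operator is monotone. We show next that monotonicity holds throughout the interior of the cone.

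**Theorem 3.2.** *For every SDQP, the rational map $\Psi$ is monotone:*

$$(Y-Y')\bullet\big(\Psi(Y)-\Psi(Y')\big)\ge0\qquad(Y,Y'\in\mathcal K_{++}).$$

*Its zeros in $\mathcal K_{++}$ are the strictly complementary solutions. If (1.1) has a solution, strictly complementary or not, then every trajectory of $\dot Y=-\Psi(Y)$ starting in $\mathcal K_{++}$ exists for all $t\ge0$ and converges to a solution.*

*Proof.* The zeros were identified in Lemma 1.2. Put $D=X-Z$. Then $4X\circ Z=Y^2-D^2$, so

$$4\Psi(Y)=Y-M_Y^{-1}D^2.\tag{3.1}$$

Let $H=M_Y^{-1}Y'$ and $H'=M_{Y'}^{-1}Y$. Both lie in $\mathcal K_{++}$. By (1.2) we have $\|Y-Y'\|=\|D-D'\|$, and expansion gives

$$4(Y-Y')\bullet\big(\Psi(Y)-\Psi(Y')\big)=D\bullet M_HD+D'\bullet M_{H'}D'-2D\bullet D'.$$

Since $2D\bullet D'\le D\bullet M_HD+D'\bullet M_H^{-1}D'$, it suffices to prove that $M_H^{-1}\preceq M_{H'}$.

Consider $T=M_{H'}^{-1}M_H^{-1}$. It maps $\mathcal K$ into $\mathcal K$ by (F2). It fixes $Y'$, because $H\circ Y=Y'$ and $H'\circ Y'=Y$. Therefore it maps $(Y'-\mathcal K)\cap(\mathcal K-Y')$, a bounded neighborhood of $0$, into itself. So the spectral radius of $T$ is at most $1$. As $T$ is similar to the self-adjoint operator $M_{H'}^{-1/2}M_H^{-1}M_{H'}^{-1/2}$, the required inequality follows.

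Now suppose that a solution exists, and let $Y(t)$ be a trajectory. By (1.7), its distance to each solution is nonincreasing. By (3.1), the derivative of $\exp(t/4)Y(t)$ lies in $\mathcal K$, so $Y(t)-\exp(-t/4)Y(0)\in\mathcal K$. Thus the trajectory is bounded and stays in $\mathcal K_{++}$ for all $t\ge0$. Monotonicity gives

$$\tfrac{d}{dt}\|\Psi\|^2=-2\,\Psi\bullet\Psi'\Psi\le0,$$

so $\widehat X(t)$ and $\widehat Z(t)$ are bounded as well.

We claim that $\Psi(Y(t))\to0$. Let $[\,\cdot\,]_t$ denote the time average over $[0,t]$. Then $[\Psi]_t=(Y(0)-Y(t))/t=O(1/t)$. By (1.2), the gap $X\bullet Z$ is an affine function of $Y$. With (1.6) this gives

$$[X]_t\bullet[Z]_t=[X\bullet Z]_t=[Y\bullet\Psi]_t=\frac{\|Y(0)\|^2-\|Y(t)\|^2}{2t}.$$

Consequently

$$[\widehat X]_t\bullet[\widehat Z]_t=O(1/t).\tag{3.2}$$

If the claim fails, then $\widehat X(s)\bullet\widehat Z(s)=\|\Psi\|^2\ge\delta$ for some $\delta>0$ and all $s$. Partition the bounded range of $\widehat X$ into finitely many Borel sets, say $p$. Take them so small that $\widehat X(s')\bullet\widehat Z(s)\ge\delta/2$ whenever $\widehat X(s)$ and $\widehat X(s')$ lie in the same set. For all other pairs the product is nonnegative. If $f_i$ is the fraction of $[0,t]$ spent in the $i$th set, then

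$$[\widehat X]_t\bullet[\widehat Z]_t\ge\frac\delta2\sum_i f_i^2\ge\frac{\delta}{2p}.$$

This contradicts (3.2) and proves the claim.

By Lemma 1.2, every cluster point of the trajectory is now a solution. The distance to such a point is nonincreasing, so the trajectory converges. □

One consequence concerns Newton's method itself. For $\mu>0$, the central path equation $X\circ Z=\mu e$ can be written $\Psi(Y)-\mu Y^{-1}=0$. In this form its Jacobian is nonsingular at every $Y\in\mathcal K_{++}$, being the sum of a monotone operator and a positive definite one. In the original form the Jacobian can be singular even when $X,Z\in\mathcal K_{++}$ [18]. Other monotone formulations of the central path are studied in [3].

The map $\Psi$ is related to Douglas–Rachford splitting [15], whose residual in these variables is $\frac12(Y-\sqrt{D^2})$. Replacing the square root by one Newton step started at $Y$ gives (3.1). Likewise, at a solution, the computation in Lemma 2.3 is the linearized firm nonexpansiveness of that method.

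Evaluating $\Psi$ requires solving a Lyapunov equation, so we return to the polynomial flow (1.5). The function used in the next proof is a matrix form of Volterra's Lyapunov function [10].

**Theorem 3.3.** *Suppose that there is a solution $Y^*$ each of whose blocks is a positive multiple of the identity. This holds for every linear program that has a solution. Then, from any $Y_0\in\mathcal K_{++}$, the trajectory of (1.5) converges exponentially to a strictly complementary solution. For all sufficiently small $\tau>0$, depending on $Y_0$, the iterates (1.4) converge linearly to such a solution.*

*Proof.* A linear program has blocks of size one. If it has a solution, it has a strictly complementary one [8], and so it satisfies the hypothesis.

Let the $i$th block of $Y^*$ be $\sigma_i$ times the identity, and put

$$F(Y)=e\bullet Y-\sum_i\sigma_i\ell_i(Y).$$

The sublevel sets of $F$ are compact subsets of $\mathcal K_{++}$, and (F2) gives $\nabla F(Y)=M_Y^{-1}(Y-Y^*)$. Along (1.5), therefore,

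$$\dot F=-(Y-Y^*)\bullet\Psi(Y)=-X^*\bullet\widehat Z-Z^*\bullet\widehat X\le0 .$$

So the trajectory has a cluster point $Y'\in\mathcal K_{++}$ at which the right side vanishes. At that point $\widehat Z\in\ker M_{X^*}$ and $\widehat X\in\ker M_{Z^*}$. These kernels are orthogonal, since $Y^*$ is strictly complementary. By (1.6), $\Psi(Y')=0$, and $Y'$ is a strictly complementary solution.

The trajectory enters, in finite time, the neighborhood of $Y'$ given by Lemma 2.5. By the convergence of Euler's method on bounded time intervals, so do the iterates when $\tau$ is small. Lemma 2.5 completes the proof. □

The hypothesis of Theorem 3.3 cannot be dropped, or even replaced by closeness of $Y^*$ to $e$. A failure of a different kind, for the XZ+ZX affine-scaling trajectory, was found by Muramatsu and Vanderbei [17].

**Theorem 3.4.** *There is an SDQP with $\mathcal K=\mathcal Q^2_+\times\mathcal Q^2_+$ and $m=3$ such that:*

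1. *there are strictly feasible primal and dual points;*
2. *the solution $Y^*$ is unique, strictly complementary, and primal and dual nondegenerate;*
3. *the flow (1.5) has a nonconstant periodic orbit in $\mathcal K_{++}$.*

*Both $Y^*$ and the orbit can be taken arbitrarily close to $e$.*

*Proof.* In this proof $e=(1,0,0)$ and $e_1=(0,1,0)$. Let $w=(1,0,-1)/\sqrt2$, and let $Gv=w\times v$. Then $G$ is skew-symmetric, $Gw=0$, and $G^2=-I$ on $w^\perp$. For $|a|<1$ and $\varepsilon>0$, put $q=e+ae_1$ and consider

$$\min\ q\bullet\tilde x\quad\text{s.t.}\quad x=q+\varepsilon^{-1}G\tilde x,\qquad x,\tilde x\in\mathcal Q^2_+ .$$

The dual equality constraint on $Z=(z,\tilde z)$ is $\tilde z=q+\varepsilon^{-1}Gz$. Taking $\tilde x$ and $z$ to be small positive multiples of $e$ gives strictly feasible points. The only solution is $X^*=(q,0)$, $Z^*=(0,q)$, and it is strictly complementary. We have

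$$\mathcal L^\perp=\{(\varepsilon^{-1}Gv,v)\},\qquad \mathcal L=\{(v,\varepsilon^{-1}Gv)\}.$$

These meet $\ker M_{Z^*}=\mathbb R^3\times0$ and $\ker M_{X^*}=0\times\mathbb R^3$, respectively, only in $0$. This proves (1) and (2).

*Reduction to a plane.* If $\tilde x=z$, then $\tilde z=x$. Hence $Y=(x+z,x+z)$ satisfies (1.5) whenever

$$\dot x+\dot z=-x\circ z,\qquad x=q+\varepsilon^{-1}Gz .$$

Write $z=\varepsilon(\nu w-G\xi)$ with $\nu\in\mathbb R$ and $\xi\in w^\perp$. Then $x=q+\xi$ ranges over the plane $x_2=x_0-1$, which does not depend on $a$. Let $\Omega$ be the part of this plane in the interior of $\mathcal Q^2_+$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. In the time $s=\varepsilon t$ the equations are

$$(I-\varepsilon G)x'=\Pi M_x(G\xi-\nu w),\qquad \varepsilon\nu'=w\bullet M_x(G\xi-\nu w).\tag{3.3}$$

On $\Omega$ we have $w\bullet M_xw>0$. So for $\varepsilon=0$ the second equation determines a smooth function $\nu=\nu_0(x,a)$, and the first becomes

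$$x'=M_x(G\xi-\nu_0w).\tag{3.4}$$

This planar vector field vanishes only at $x=q$, and it satisfies $(x-q)\bullet M_x^{-1}x'=0$. Let

$$F(x)=x_0-\tfrac12\log(x_0^2-x_1^2-x_2^2).$$

Its gradient is $M_x^{-1}(x-e)$. Hence, along (3.4),

$$\frac{dF}{ds}=a\;e_1\bullet M_x^{-1}x'.\tag{3.5}$$

Fix $h>0$. The level set $\Gamma=\{x\in\Omega:F(x)=1+h\}$ is a closed convex curve around $e$, and for $a=0$ it is a periodic orbit of (3.4). Choose $p\in\Gamma$ and a short segment through $p$ transverse to $\Gamma$, on which $F$ is strictly monotone. For small $a$, let $\Delta(a)$ be the change in $F$ between $p$ and the first return of its trajectory to this segment. By (3.5),

$$\Delta(a)=a\,\mathcal I+o(a),\qquad \mathcal I=\oint_\Gamma e_1\bullet M_x^{-1}dx .$$

*The integral $\mathcal I$ is nonzero.* Let $v$ be tangent to $\Gamma$ at $x$, and put $r=M_x^{-1}v$. The equation $\nabla F\bullet v=0$ says that $r_0=v_0$. Also $x_0r_1+x_1r_0=v_1$. With $\varphi(t)=t-1-\log t$, integration by parts gives

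$$\mathcal I=\oint_\Gamma\frac{dx_1-x_1\,dx_0}{x_0}=-\oint_\Gamma\frac{x_1}{x_0}\,\varphi'(x_0)\,dx_0 .$$

The equation of $\Gamma$ is $(x_1/x_0)^2=g(x_0)$, where

$$g(t)=1-\varphi'(t)^2-\exp\big(2\varphi(t)-2h\big).$$

Put $\gamma=\sqrt{\max(g,0)}$. For $u>0$, let $t_-(u)<1<t_+(u)$ be the two roots of $\varphi(t)=u$. Then

$$\mathcal I=\pm2\int_0^\infty\gamma(t)\varphi'(t)\,dt=\pm2\int_0^\infty\big[\gamma(t_+(u))-\gamma(t_-(u))\big]\,du .$$

The equality $\varphi(t_-)=\varphi(t_+)$ says that the mean of $1/t$ over $[t_-,t_+]$ is $1$. By strict convexity, $1/t_-+1/t_+>2$. Equivalently, $|\varphi'(t_-)|>\varphi'(t_+)$, so $g(t_+)>g(t_-)$. Since $g(1)>0$, the last integrand is nonnegative, and positive for small $u$. Thus $\mathcal I\neq0$.

We may therefore fix an arbitrarily small $a_0>0$ such that $\Delta$ is defined on $[-a_0,a_0]$ and has opposite signs at the endpoints.

*Passage to $\varepsilon>0$.* We use Fenichel's theorem ([7]; see also [12, Theorem 2]) in the following form. Consider a smooth system

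$$\zeta'=f_1(\zeta,\nu,\varepsilon),\qquad \varepsilon\nu'=f_2(\zeta,\nu,\varepsilon)$$

with scalar $\nu$. Suppose that, at $\varepsilon=0$, we have $f_2=0$ and $\partial f_2/\partial\nu<0$ on the graph of a smooth function $\nu_0$ over an open convex set. Then, over any compact subset and for small $\varepsilon>0$, there is a locally invariant graph $\nu=\nu(\zeta,\varepsilon)$. The function $\nu(\zeta,\varepsilon)$ is $C^1$ in both variables up to $\varepsilon=0$, where it equals $\nu_0$.

Apply this to (3.3), with $\zeta=(x,a)$ and $a'=0$, over a compact neighborhood of the arcs that define $\Delta$. On the invariant graph, (3.3) is a planar system that depends smoothly on $(a,\varepsilon)$ and equals (3.4) at $\varepsilon=0$. Its displacement $\Delta(a,\varepsilon)$ is continuous. So for small $\varepsilon>0$ it still has opposite signs at $a=\pm a_0$, and it vanishes at some intermediate $a$. For these parameters the trajectory through $p$ closes up.

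Along it, $x$ stays in a compact subset of $\Omega$ and $z=O(\varepsilon)$. Hence $Y=(x+z,x+z)$ is a nonconstant periodic orbit in $\mathcal K_{++}$. Choosing $h$, then $a_0$, then $\varepsilon$ small gives the last assertion. □

**Remark 3.5.** The map

$$x\mapsto\begin{bmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{bmatrix}$$

preserves $\circ$ and doubles inner products. So Theorem 3.4 also holds for a semidefinite program with two $2\times2$ blocks. We do not know whether a periodic orbit of (1.5) in $\mathcal K_{++}$ can be attracting, or whether one can exist when $\mathcal K$ is a single quadratic cone.
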